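\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Deterministic Truthfulness with Value-Maximizing Bidders:\\
A Constant Revenue Ratio in Multi-Unit Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{value bidder} wants the most valuable package whose price does not
exceed its value to him. Fadaei and Bichler stated that a deterministic
truthful mechanism selling $m$ identical units to $n$ value bidders can
guarantee at most $1/n$ of the optimal revenue. We show that this is false for
every $n\ge5$ and every $m$. For arbitrary monotone valuations over identical
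units, we give a deterministic, truthful and individually rational mechanism
that always earns at least $1/4$ of the optimal revenue. It runs in time
polynomial in $n$ and $m$, and it never earns less than an auction of the
grand bundle. We also prove that for $n\ge3$ and $m\ge9$ no deterministic,
truthful and individually rational mechanism guarantees more than $\sqrt2-1$.
With $d$ kinds of goods in arbitrary supplies, our mechanism guarantees
$1/(2d+2)$.

\medskip\noindent\emph{Keywords:} value bidders, multi-unit auctions,
deterministic mechanisms
\end{abstract}

\section{Introduction}

Many buyers gain nothing from money that they leave unspent. An advertiser's
bidding agent is judged by the value of the impressions it wins, and a bidding
team in a spectrum auction works with allowances that it cannot keep.
\citet{FB} call such buyers \emph{value bidders}. The utility of a value bidder
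is the value of his package, provided that the price is at most this value.

A seller can charge these bidders their full bids, so the natural benchmark
for revenue is the largest total value of an allocation. The difficulty is that
a payment only tests the bid on the package that is won. A bidder can hide or
inflate his other bids at no cost in order to steer the mechanism towards a
better package. Selling everything as one bundle avoids the problem, but may
earn only $1/n$ of the optimum with $n$ bidders. The main theorem of
\citet{FB} asserts that no deterministic truthful mechanism does better, even
if all items are identical. We show that with identical items the loss can be
bounded by a constant.

\subsection{Our results}

Throughout, valuations are private and monotone, and are otherwise arbitrary.
We write $\OPT$ for the optimal revenue and $B$ for the highest value that any
bidder has for the grand bundle. Our main result is the following.

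\medskip\noindent\textbf{Theorem.} \emph{For $n$ value bidders and $m$
identical units there is a deterministic, truthful and individually rational
mechanism, running in time polynomial in $n$ and $m$, whose revenue is always
at least}
\[
\max\Bigl\{B,\ \frac{\OPT}{2}-B\Bigr\}\ \ge\ \frac{\OPT}{4}.
\]

This raises the achievable ratio from $1/n$ to $1/4$ and refutes the stated
impossibility for all $n\ge5$, however large $m$ is. The guarantee approaches
$1/2$ as $B/\OPT$ tends to zero. Section~\ref{sec:compare} identifies the step
at which the earlier argument fails.

The mechanism gives all units to the strongest bidder unless the others
together outbid him at a reserve price. The main idea is a further test on
each of the other bids. A bid may win only if it would stop the strongest
bidder without help from any other bid of its owner. Losing bids then have no
effect on what their owner can win. We show that enough bids pass this test to
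retain a constant fraction of the revenue.

Since the bound of $1/n$ does not stand, we also prove a limit on what can be
achieved. It improves on the bound of $1/2$ that \citet{FB} obtain from
markets with two bidders, and it makes no assumption about anonymity or
running time.

\medskip\noindent\textbf{Theorem.} \emph{With $n\ge3$ value bidders and
$m\ge9$ identical units, no deterministic, truthful and individually rational
mechanism has a revenue ratio above $\sqrt2-1\approx0.414$.}
\medskip

The positive result has two extensions. For identical units and
$0<\epsilon\le1$, a ratio of $1/(4+2\epsilon)$ needs only
$O(\epsilon^{-1}\log m)$ value queries per bidder. For $d$ kinds of goods, the
ratio is $1/(2d+2)$, whatever the supplies and the number of bidders.

\subsection{Related literature}

The closest work is \citet{FB}, whose model we use unchanged and whose
statements we cite from the arXiv version. Besides the bound discussed above,
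they give mechanisms for two bidders and two units. They also adapt the
randomized mechanism of \citet{DNS}, which loses a factor of order $\sqrt m$.
That mechanism uses random sampling to choose between a dominant bidder and a
fixed-price sale. We make a similar choice without randomness.

\citet{FKV} study combinatorial auctions without money in which a bidder cannot
overbid on the set he wins. Pay-as-bid prices impose the same restriction on
value bidders. They characterize truthfulness by a monotonicity condition, and
our Lemmas~\ref{lem:lower} and~\ref{lem:truth} apply the same reasoning. Their
deterministic guarantees deteriorate with the number of goods or the size of
the packages, and their bidders want at most one copy of each good. They prove
that deterministic mechanisms for heterogeneous goods lose a factor of at
least~2.

Constant ratios are known for value maximizers with more restricted
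valuations. With private budgets and return-on-spend constraints, \citet{LXZ}
obtain $1/2$ deterministically for unit-demand bidders and indivisible items.
They obtain $1/52$ with randomization for one divisible item and linear
values. \citet{LSW} obtain $1/2$ for divisible items when the valuations are
additive and public. These results do not cover bidders for whom units are
complements.

Several ingredients of our mechanism are standard. Lowering a unit price until
demand exhausts the supply is the basis of the mechanism of \citet{FMNP} for
click-maximizing bidders. \citet{MN} combine a greedy rule with the best single
bid for single-minded bidders. The idea of deriving a bidder's price scale from
the highest value among the others appears in \citet{BGN}. Our contribution is
the test that lets these ingredients work together truthfully for multi-minded
value bidders, and its analysis.

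\subsection{Paper structure}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:three} derives the
bound of $\sqrt2-1$ from markets with three bidders. Section~\ref{sec:mech}
presents the mechanism and proves the main theorem. Section~\ref{sec:ext}
contains the extensions, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries and notations}\label{sec:model}

There is a set $I=\{1,\dots,n\}$ of $n\ge2$ bidders and a set $J$ of $m$ items,
called the \emph{grand bundle}. Bidder $j$ has a valuation $v_j$ on packages,
with $v_j(\emptyset)=0$ and $v_j(S)\le v_j(T)$ whenever $S\subseteq T$. If he
receives $S$ and pays $p_j$, his utility is
\[
u_j=\begin{cases}v_j(S)&\text{if }p_j\le v_j(S),\\
-\infty&\text{otherwise.}\end{cases}
\]
In an \emph{$n\times m$ market} the items are identical. We then identify a
package with its number of units and write $v_j(s)$. An allocation is a vector
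$(s_1,\dots,s_n)$ of nonnegative integers with $\sum_j s_j\le m$.

\begin{definition}
A deterministic \emph{mechanism} maps each profile of reported valuations to
an allocation and payments. It is \emph{truthful} if no bidder can raise his
utility by misreporting, whatever the others report. It is \emph{individually
rational} if nobody pays more than his reported value for the package he
receives.
\end{definition}

For a profile $v$, let $R$ be the sum of the payments under truthful reports,
and let $\OPT$ be the largest total value of an allocation. A mechanism has
\emph{revenue ratio} $\alpha$ if $R\ge\alpha\,\OPT$ for every profile.

Put $B_k=v_k(J)$ and $B=\max_k B_k$. By monotonicity, no bidder values any
package above $B$. The \emph{strongest} bidder in a set is the one with the
largest $B_k$, with ties going to the lowest index. The \emph{rival} $t(j)$ of
bidder $j$ is the strongest bidder in $I\setminus\{j\}$. Note that $t(j)$ does
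not depend on $v_j$. A maximum over an empty set is~$0$.

\section{Limits of approximation in markets with three bidders}\label{sec:three}

In this section we fix a deterministic, truthful and individually rational
mechanism for an $n\times m$ market with $n\ge3$ and $m\ge9$. Bidders
$4,\dots,n$ have the zero valuation.

Fix $\beta\ge1$ and $\epsilon>0$, and let $w_1=w_2=1$ and $w_3=\beta$. We say
that bidder $j\in\{1,2,3\}$ \emph{needs} $a\in\{1,\dots,m\}$ units if
\[
v_j(s)=\begin{cases}0&\text{if }s<a,\\
w_j+\epsilon s/m&\text{if }s\ge a.\end{cases}
\]
He is \emph{served} if he receives at least $a$ units. By individual
rationality he pays at most $w_j+\epsilon$ if he is served, and at most $0$
otherwise. We write $[a,b,c]$ for the profile in which the three bidders need
$a$, $b$ and $c$ units.

\begin{lemma}\label{lem:lower}
Suppose that a bidder is served with $s$ units. If his need is lowered and the
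other valuations stay the same, he receives at least $s$ units.
\end{lemma}

\begin{proof}
His old and new valuations agree at $s$. By reporting the old one he obtains
$s$ units at a price he can afford. Under the new valuation every smaller
quantity is worth strictly less than $s$ units. Truthfulness therefore gives
him at least $s$ units.
\end{proof}

\begin{lemma}\label{lem:three}
There is a profile $[a,b,c]$ at which one of the following holds:
\begin{enumerate}
\item[(i)] $R\le\beta+\epsilon$ and $\OPT\ge\beta+2$;
\item[(ii)] $R\le1+\epsilon$ and $\OPT\ge\beta+1$;
\item[(iii)] $R\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that there is none. Consider the three profiles $[a,b,m-1]$ with
$a\in\{2,4,6\}$ and $b=m-1-a$. In each of them $a,b\ge2$.

Bidder 3 is not served in any of these profiles. Otherwise, by
Lemma~\ref{lem:lower}, he would receive at least $m-1$ units in $[a,b,1]$, and
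nobody else would be served there. Since $a+b+1=m$, this would give (i).

As (iii) is excluded, bidder 1 or bidder 2 is served in each of the three
profiles. So one of them is served in two. Both bidders' needs differ by at
least two between any two of the profiles, so their roles are symmetric. We may
thus assume that bidder 1 is served in $[a,b,m-1]$ and in $[a',b',m-1]$, where
$a'\ge a+2$ and hence $b'<b$.

In $[1,b,m-1]$ bidder 1 receives at least $a\ge2$ units by
Lemma~\ref{lem:lower}, so bidder 3 is not served. The allocation $(1,0,m-1)$
shows that $\OPT\ge\beta+1$. As (ii) is excluded, bidder 2 is served, and he
receives at least $b$ units.

Now consider $[1,b',m-1]$. It arises from $[1,b,m-1]$ by lowering the need of
bidder 2, who therefore receives at least $b$ units. It also arises from
$[a',b',m-1]$ by lowering the need of bidder 1, who therefore receives at least
$a'$ units. But $a'+b\ge a+2+b=m+1$, a contradiction.
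\end{proof}

\begin{theorem}\label{thm:limit}
In an $n\times m$ market with $n\ge3$ and $m\ge9$, every deterministic,
truthful and individually rational mechanism has revenue ratio at most
$\sqrt2-1$. If the mechanism also satisfies $R\ge B$ at every profile, its
ratio is at most $1/3$.
\end{theorem}

\begin{proof}
All profiles $[a,b,c]$ have $\OPT\ge B\ge\beta$. Letting $\epsilon\to0$ in
Lemma~\ref{lem:three} bounds the ratio by
$\max\{\beta/(\beta+2),\,1/(\beta+1)\}$. For $\beta=\sqrt2$ both terms equal
$\sqrt2-1$.

For the second claim take $\beta=1+2\epsilon$. Then $R\ge B\ge\beta$ excludes
(ii) and (iii). By (i), the ratio is at most $(1+3\epsilon)/(3+2\epsilon)$ for
every $\epsilon>0$.
\end{proof}

\section{A deterministic mechanism for general value bidders}\label{sec:mech}

We describe the mechanism in a form that also covers Section~\ref{sec:ext}. A
\emph{catalogue} is a finite set $Q$ of nonempty packages that contains $J$,
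together with sizes $\sigma(S)>0$. We require that any assignment of catalogue
packages to distinct bidders with total size at most $m$ is feasible. The
catalogue is fixed before the bids are made. For the main theorem,
$Q=\{1,\dots,m\}$ and the size of a package is its number of units.

\subsection{The allocation rule}

A \emph{bid} is a pair $(j,S)\in I\times Q$. Its \emph{value} is $v_j(S)$, its
\emph{size} is $\sigma(S)$, and its \emph{density} is $v_j(S)/\sigma(S)$. We
sort all bids by decreasing density. Ties are broken by the index of the
bidder and then by a fixed order on $Q$. For a bid $b$, let $x_k(b)$ be the
largest size of a bid of bidder $k$ that comes before $b$.

For $z\ge0$ define
\[
U_k(z)=\max\Bigl\{v_k(S):\ S\in Q,\
\frac{v_k(S)}{\sigma(S)}\ge\frac{2z}{m}\Bigr\}.
\]
This is the highest value that bidder $k$ can afford at a price of $2z/m$ per
unit of size. The function $U_k$ is non-increasing and is at most $B_k$.

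\begin{definition}\label{def:adm}
Let $b=(j,S)$ be a bid with value $w$ and size $s$, and let $t=t(j)$.
\begin{enumerate}
\item The bid is \emph{dominant} if $S=J$, bidder $j$ is the strongest bidder
in $I$, and
\[\sum_{k\ne j}U_k(w)\le w.\]
\item The bid \emph{fits} if
\[s+\sum_{k\ne j}x_k(b)\le m.\]
\item The bid is \emph{safe} if
\[\frac ws\ge\frac{2B_t}{m}\qquad\text{and}\qquad
w+\sum_{k\ne j,t}U_k(B_t)>B_t.\]
\end{enumerate}
The bid is \emph{admissible} if it is dominant, or if it both fits and is safe.
\end{definition}

A safe bid proves that the rival has no dominant bid, and it does so without
using any other bid of its owner.

\begin{definition}[Safe-bid auction]
Each bidder who has an admissible bid wins his admissible bid of highest value
and pays that value. Ties go to the larger size and then follow the fixed order
on $Q$. All other bidders receive nothing and pay nothing.
\end{definition}

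\begin{example}\label{ex:main}
Consider the following $3\times10$ market.
\begin{center}\upshape
\begin{tabular}{c|c|c|c}
 & 1--5 units & 6--9 units & 10 units\\ \hline
Bidder 1 & 0 & 0 & 10\\
Bidder 2 & 7 & 8 & 8\\
Bidder 3 & 5 & 5 & 5
\end{tabular}
\end{center}
Bidder 1 is the strongest, but $U_2(10)+U_3(10)=12>10$, so no bid is dominant.
The safe bids of bidders 2 and 3 are those of density at least $2$, and they
all fit. The allocation is $(0,3,2)$ and the revenue is $12$.

The bid of bidder 2 on six units fits, but it is not safe. To see why we reject
it, suppose that his true value for fewer than six units is $0$. If he reports
this, bidder 1 has a dominant bid and takes everything. Accepting the bid on
six units would thus reward bidder 2 for inventing the value $7$, which he
would never have to pay.
\end{example}

\subsection{Properties of admissible bids}

\begin{lemma}\label{lem:feas}
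The safe-bid auction returns a feasible allocation.
\end{lemma}

\begin{proof}
Suppose first that bidder $i$ has a dominant bid. Then $B_i=B$, and each
$j\ne i$ has rival $i$ and no dominant bid. If $j$ had a safe bid of value $w$,
then $w\le U_j(B)$, and so
\[
\sum_{k\ne i}U_k(B)\ \ge\ w+\sum_{k\ne j,i}U_k(B)\ >\ B.
\]
This contradicts dominance. Hence only bidder $i$ receives a package.

If no bid is dominant, all winning bids fit. Assume that there is a winning
bid, let $b$ be the last one in the order, and let $j$ be its owner. The winning
bid of any $k\ne j$ comes before $b$, so its size is at most $x_k(b)$. Since $b$
fits, the total size of the winning bids is at most $m$.
\end{proof}

\begin{lemma}\label{lem:truth}
The safe-bid auction is truthful and individually rational.
\end{lemma}

\begin{proof}
Individual rationality holds because winners pay their bids.

Fix $j$, the reports of the others, and a package $S\in Q$. This fixes $t(j)$,
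$B_{t(j)}$, and the functions $U_k$ for $k\ne j$. Each condition in
Definition~\ref{def:adm} for the bid $b=(j,S)$ then depends on the report of $j$
only through the value $w$ of $b$.

Each condition also remains true when $w$ increases. For dominance, $j$ remains
the strongest bidder and $\sum_{k\ne j}U_k(w)$ does not increase. For fitting,
the set of other bidders' bids that come before $b$ can only shrink, so no
$x_k(b)$ with $k\ne j$ increases. For safety, both left-hand sides increase and
both right-hand sides are unchanged.

Now let $v_j$ be the true valuation and $v'_j$ any report. Truthful reporting
gives nonnegative utility, so we may assume that $v'_j$ wins a package $S$. The
payment is $v'_j(S)$. If $v'_j(S)>v_j(S)$, the utility is $-\infty$. Otherwise
the utility is $v_j(S)$, and by the preceding paragraphs $(j,S)$ is also
admissible under the report $v_j$. Truthful reporting then wins a package of
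value at least $v_j(S)$ at an affordable price.
\end{proof}

The next lemma bounds all bids by quantities that the revenue can cover. Its
main point is the third case. When the supply runs out at a density of at least
$2B/m$, the competing bids are together worth more than $2B$. They therefore
still outweigh $B$ after any one bidder is removed, which makes them safe.

\begin{lemma}\label{lem:rev}
At every profile the revenue $R$ of the safe-bid auction is at least $B$.
Moreover, there are numbers $p,y_1,\dots,y_n\ge0$ such that
\begin{align}
v_k(S)&\le y_k+p\,\sigma(S)\qquad\text{for all }k\in I,\ S\in Q,\label{eq:cover}\\
pm&\le R+B,\qquad\qquad \sum_{k\in I}y_k\le R+B.\label{eq:pay}
\end{align}
\end{lemma}

\begin{proof}
Let $i$ be the strongest bidder. In the first two cases we take $p=2B/m$ and
$y_k=U_k(B)$. Then \eqref{eq:cover} holds: a bid of $k$ with density at least
$p$ has value at most $y_k$, and any other bid has value less than $p$ times
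its size.

\medskip\noindent\emph{Case 1: there is a dominant bid.}
Bidder $i$ pays $B$, so $R\ge B$. We have $pm=2B$ and
$\sum_k y_k=y_i+\sum_{k\ne i}U_k(B)\le2B$. This gives \eqref{eq:pay}. Note that
this case applies whenever $B=0$.

\medskip\noindent\emph{Case 2: there is no dominant bid, and every bid of
density at least $2B/m$ fits.}
Since $(i,J)$ is not dominant, $\sum_{k\ne i}y_k>B$. Let $j\ne i$ with $y_j>0$,
and consider a bid that attains $U_j(B)=y_j$. Its density is at least $2B/m$,
so it fits. It is safe because $t(j)=i$ and $y_j+\sum_{k\ne j,i}U_k(B)>B$. So
$j$ pays at least $y_j$, and
\[
R\ \ge\ \sum_{k\ne i}y_k\ >\ B.
\]
Together with $y_i\le B$ and $pm=2B$, this gives \eqref{eq:pay}.

\medskip\noindent\emph{Case 3: there is no dominant bid, and some bid of
density at least $2B/m$ does not fit.}
Let $b^*$ be the first bid in the order that does not fit. Let $\ell$ be its
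owner, $w^*$ its value and $s^*$ its size. Put $p=w^*/s^*$, so that
$p\ge2B/m>0$. For each $k$, let $y_k$ be the highest value of a bid of $k$ that
comes before $b^*$. All bids that do not come before $b^*$ have density at most
$p$, so \eqref{eq:cover} holds.

Every bid before $b^*$ has density at least $p$, and hence
$y_k\ge p\,x_k(b^*)$. Put $z_\ell=w^*$, and $z_k=y_k$ for $k\ne\ell$. Since
$b^*$ does not fit,
\begin{equation}\label{eq:over}
\sum_{k\in I}z_k\ \ge\ p\Bigl(s^*+\sum_{k\ne\ell}x_k(b^*)\Bigr)\ >\ pm\ \ge\ 2B.
\end{equation}
Each nonzero $z_k$ is the value of a bid of $k$ with density at least $2B/m$.
Therefore $z_k\le U_k(B)\le B$ for all $k$.

Let $j\ne\ell$ with $y_j>0$, and let $b$ be a bid of $j$ that comes before
$b^*$ and has value $y_j$. It fits by the choice of $b^*$. To see that it is
safe, let $t=t(j)$. As $B_t\le B$, the density of $b$ is at least $2B_t/m$, and
$U_k(B_t)\ge U_k(B)\ge z_k$ for all $k$. By \eqref{eq:over},
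\[
y_j+\sum_{k\ne j,t}U_k(B_t)\ \ge\ \sum_{k\ne t}z_k\ >\ 2B-z_t\ \ge\ B\ \ge\ B_t.
\]
So $b$ is admissible and $j$ pays at least $y_j$. Using \eqref{eq:over} again,
\[
R\ \ge\ \sum_{k\ne\ell}y_k\ >\ pm-w^*\ \ge\ pm-B\ \ge\ B.
\]
This shows $R\ge B$ and $pm\le R+B$. Finally, $y_\ell\le B$ gives
$\sum_k y_k\le R+B$.
\end{proof}

\begin{theorem}\label{thm:main}
In every $n\times m$ market, the safe-bid auction with $Q=\{1,\dots,m\}$ and
$\sigma(s)=s$ is deterministic, truthful and individually rational. It runs in
time polynomial in $n$ and $m$, and at every profile
\[
R\ \ge\ \max\Bigl\{B,\ \frac{\OPT}{2}-B\Bigr\}\ \ge\ \frac{\OPT}{\min\{n,m,4\}}.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:feas} and~\ref{lem:truth} give feasibility, truthfulness and
individual rationality. There are $n|Q|$ bids. Each can be tested for
admissibility with $O(n|Q|)$ arithmetic operations and comparisons.

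Let $(s_1,\dots,s_n)$ be an optimal allocation. By Lemma~\ref{lem:rev}, we have
$R\ge B$ and
\[
\OPT=\sum_k v_k(s_k)\ \le\ \sum_k y_k+p\sum_k s_k\ \le\ \sum_k y_k+pm\ \le\ 2(R+B).
\]
This proves the first inequality. The average of $B$ and $\OPT/2-B$ is
$\OPT/4$. Also $\OPT\le\min\{n,m\}\,B$, since at most $\min\{n,m\}$ bidders
receive a unit. The second inequality follows.
\end{proof}

\subsection{The bound of $1/n$ revisited}\label{sec:compare}

\citet{FB} derive their bound from the last lemma of their Section~5. It states
that a truthful mechanism must give all units to a bidder whose value for the
grand bundle is strictly highest. Example~\ref{ex:main} is a counterexample.

The proof of that lemma argues that the decision to withhold the grand bundle
may consult another bidder's value only for the quantity that he then receives.
It infers that this quantity is the same at all profiles. This does not follow,
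because the relevant quantity may depend on the reports. In the safe-bid
auction, the quantity that attains $U_k(B)$ varies with $v_k$, and any safe bid
that $k$ wins is enough to justify the decision. The proof also appeals to
anonymity, but this does not account for the difference. Our mechanism uses the
names of the bidders only to break ties, as the auction of the grand bundle
does.

\section{Many units and several kinds of goods}\label{sec:ext}

Lemmas~\ref{lem:feas}--\ref{lem:rev} hold for every catalogue. We say that a
catalogue has \emph{stretch} $\kappa$ if, for every feasible allocation, the
nonempty packages can be enlarged to catalogue packages of total size at most
$\kappa m$. The enlarged packages need not be jointly feasible.

\begin{lemma}\label{lem:stretch}
With a catalogue of stretch $\kappa$, the safe-bid auction has revenue ratio
$1/(2\kappa+2)$.
\end{lemma}

\begin{proof}
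Enlarge the nonempty packages of an optimal allocation. By monotonicity, no
value decreases. Lemma~\ref{lem:rev} now gives
\[
\OPT\ \le\ \sum_k y_k+\kappa pm\ \le\ (1+\kappa)(R+B)\ \le\ (2+2\kappa)R.\qedhere
\]
\end{proof}

When $m$ is large, it is impractical to ask for the value of every quantity. A
geometric catalogue avoids this at a small cost.

\begin{corollary}
Let $0<\epsilon\le1$ and $m\ge2$. In an $n\times m$ market there is a
deterministic, truthful and individually rational mechanism with revenue ratio
$1/(4+2\epsilon)$ that asks each bidder for only $O(\epsilon^{-1}\log m)$
values.
\end{corollary}

\begin{proof}
Take $Q=\{\min(m,\lfloor(1+\epsilon)^k\rfloor):k=0,1,2,\dots\}$ and
$\sigma(s)=s$. Then $|Q|=O(\epsilon^{-1}\log m)$. For an integer $1\le s\le m$,
let $k\ge0$ be minimal with $(1+\epsilon)^k\ge s$. The corresponding element of
$Q$ lies between $s$ and $(1+\epsilon)s$. So the catalogue has stretch
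$1+\epsilon$.
\end{proof}

Finally, suppose that there are $d$ kinds of goods, with $m_h\ge1$ identical
units of kind $h$ and $m=\sum_h m_h$. A package is a vector
$S=(S_1,\dots,S_d)$ of integers with $0\le S_h\le m_h$.

\begin{corollary}
With $d$ kinds of goods and arbitrary monotone valuations, there is a
deterministic, truthful and individually rational mechanism with revenue ratio
$1/(2d+2)$. For fixed $d$ it runs in time polynomial in $n$ and $m$.
\end{corollary}

\begin{proof}
Let $Q$ consist of all nonempty packages, so that $|Q|\le(m+1)^d$, and put
$\sigma(S)=m\max_h S_h/m_h$. If packages $S^j$ have total size at most $m$, then
$\sum_j S^j_h/m_h\le1$ for each $h$, so they are jointly feasible. Conversely,
every feasible allocation satisfies
\[
\sum_j\sigma(S^j)\ \le\ m\sum_h\sum_j S^j_h/m_h\ \le\ dm.
\]
Hence $Q$ is a catalogue of stretch $d$.
\end{proof}

\section{Conclusions}\label{sec:concl}

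A seller of identical units can truthfully collect a constant fraction of the
optimal revenue from value bidders with arbitrary monotone valuations, without
randomization or prior information. For $n\ge3$ and $m\ge9$, the best ratio of
a deterministic, truthful and individually rational mechanism lies between
$1/4$ and $\sqrt2-1$. If the mechanism must always earn at least as much as an
auction of the grand bundle, the best ratio lies between $1/4$ and $1/3$, and
it equals $1/3$ for three bidders.

We have not determined the exact constant in general. Our results also leave
open whether $1/n$ can be beaten for $n=3$ or $n=4$ when $m$ is large. Finally,
the ratio $1/(2d+2)$ is useful only when there are few kinds of goods. It gives
no improvement for combinatorial markets in which all items are distinct.

\end{document}
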